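# Step-Size Schedules Do Not Rescue Negative Momentum in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang showed that simultaneous gradient descent-ascent with negative momentum and a constant step size has optimal local rate $1-\Theta(\kappa^{-3/2})$ on smooth strongly-convex strongly-concave games. We prove that the same barrier holds for every predetermined schedule of nonnegative step sizes. Quadratic games do not reveal this: on them, momentum $-1$ with a schedule tuned to the horizon is optimal among all polynomial methods, and an explicit sine schedule needs only $O(\kappa\log(1/\varepsilon))$ iterations. Our lower bound therefore rests on a nonlinear game adapted to the schedule. For constant step sizes we also determine the optimal global rate with its leading constant, $1-\frac{4}{3\sqrt3}\kappa^{-3/2}+O(\kappa^{-2})$.

## 1 Introduction

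Adversarial learning, robust optimization and primal-dual methods all lead to problems of the form
$$\min_{x}\max_{y} f(x,y).$$
Gradient descent-ascent (GDA) tends to circle around the solution, and negative momentum (Gidel et al., 2019) is one of the simplest ways to damp this rotation.

When $f$ is smooth and strongly-convex strongly-concave with condition number $\kappa$, the complexity of GDA is of order $\kappa^2$. Extragradient and optimistic methods attain the optimal order $\kappa$ (Mokhtari et al., 2020). Zhang and Wang (2021) placed negative momentum strictly between the two, with local complexity $\Theta(\kappa^{3/2})$. Zhang et al. (2021) then obtained a global guarantee of the same order. Recently, Shugart et al. (2026) reached order $\kappa$ by letting the players alternate.

These results concern a constant step size. In minimization, varying the step size changes the order of the complexity, both for quadratics (Young, 1953) and in general (Altschuler and Parrilo, 2025). This leads to our first question:

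> *Can a step-size schedule close the gap for simultaneous negative momentum?*

For quadratic games it can. With momentum $-1$, positive step sizes generate every residual polynomial whose zeros lie in the right half-plane. The method then matches the best polynomial method at every horizon (Theorem 1). So we ask next:

> *Does this acceleration survive beyond quadratic games?*

Our main result, Theorem 2, says that it does not. For every fixed momentum $\beta\ge-1$ and every nonnegative schedule, the worst-case rate is at least $1-O(\kappa^{-3/2})$. The steps may be unbounded, aperiodic or zero. A finite-horizon version covers schedules designed for a known number of iterations. We also sharpen the matching upper bound: an explicit Lyapunov function gives a global rate whose leading constant is optimal among constant step sizes.

**Organization.** Section 2 fixes the setting. Section 3 treats quadratic games, and Section 4 develops the main theorem. Section 5 reviews related work and Section 6 lists what remains open. Complete proofs are in the appendices.

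## 2 Preliminaries

**Notation.** Norms are Euclidean. We write $\Pi_T$ for the real polynomials of degree at most $T$, and we set $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The letter $C$ denotes a positive absolute constant that may change from line to line. Intervals of times consist of integers.

**Table 1:** Rates of simultaneous GDA with optimally tuned momentum.

| Step sizes | Scope | Rate | Reference |
|---|---|---|---|
| constant | local | $1-\Theta(\kappa^{-3/2})$ | Zhang and Wang (2021) |
| constant | global | $1-\Theta(\kappa^{-3/2})$ | Zhang et al. (2021) |
| constant | global | $1-\frac4{3\sqrt3}\kappa^{-3/2}+O(\kappa^{-2})$ | Theorem 2(c) |
| tuned to the horizon | quadratic games | $1-\Theta(\kappa^{-1})$ | Theorem 1 |
| any nonnegative schedule | global | $1-\Theta(\kappa^{-3/2})$ | Theorem 2 |

### 2.1 Minimax Games and Monotone Fields

A *game* is a function $f$ on a finite-dimensional space that is $\mu$-strongly convex in $x$, $\mu$-strongly concave in $y$, and has an $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and $z=(x,y)$. The field $F=(\nabla_xf,-\nabla_yf)$ satisfies
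$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2,\qquad \|F(z)-F(z')\|\le L\|z-z'\|,\tag{1}$$
and has a unique zero $z^*$. Our lower bounds are witnessed by games, and our upper bounds use only (1). Both therefore apply to minimax problems and to strongly monotone equations.

### 2.2 Momentum with a Step-Size Schedule

Given a momentum $\beta$ and a schedule $\eta=(\eta_0,\eta_1,\dots)$, the method is
$$z_{t+1}=z_t+\beta(z_t-z_{t-1})-\eta_tF(z_t),\qquad z_{-1}=z_0.\tag{2}$$
The parameters may depend on $\mu$ and $L$, but not otherwise on $f$. We write
$$b=-\beta,\qquad \gamma=1+\beta,$$
so that $b+\gamma=1$ and $z_{t+1}=\gamma z_t+bz_{t-1}-\eta_tF(z_t)$. The worst-case error and rate are
$$\mathcal E_T=\sup_{f,\ z_0\ne z^*}\frac{\|z_T-z^*\|}{\|z_0-z^*\|},\qquad \rho(\beta,\eta)=\limsup_{T\to\infty}\mathcal E_T^{1/T},$$
where $f$ ranges over games of all dimensions.

Keeping $\beta$ fixed is essential, because alternating between $\beta=0$ and $\beta=-1$ turns (2) into extragradient.

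### 2.3 Residual Polynomials

If $F(z)=A(z-z^*)$, then $z_t-z^*=p_t(A)(z_0-z^*)$, where
$$p_{t+1}(\lambda)=(\gamma-\eta_t\lambda)p_t(\lambda)+bp_{t-1}(\lambda),\qquad p_{-1}=p_0=1.\tag{3}$$
Let $K=\{\lambda\in\mathbb C:|\lambda|\le L,\ \Re\lambda\ge\mu\}$ and $\|p\|_K=\max_K|p|$. For $\lambda\in K$, the field of the game $\frac12\Re\lambda\,(x^2-y^2)-\Im\lambda\,xy$ multiplies $x+iy$ by $\lambda$. Hence $\mathcal E_T\ge\|p_T\|_K$.

The ratios $r_t=p_t/p_{t-1}$ satisfy
$$r_{t+1}=\gamma+b/r_t-\eta_t\lambda,\qquad r_0=1.\tag{4}$$
When $b\in[0,1]$ and the steps are nonnegative, induction gives two facts. First, $p_t(-\lambda)$ has nonnegative coefficients. Second, on the half-plane $\Re\lambda\le0$, the polynomial $p_t$ has no zeros and $\Re r_t>0$.

## 3 Optimal Schedules for Quadratic Games

At $\beta=-1$, the location of the zeros is the only restriction on $p_T$.

**Theorem 1.** *Let $\beta=-1$ and $T\ge1$.*

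*(a) Every real polynomial $p$ of degree $T$ with $p(0)=1$ and all zeros in $\Re\lambda>0$ equals $p_T$ for some positive schedule. Consequently,*
$$\inf_{\eta_0,\dots,\eta_{T-1}>0}\|p_T\|_K=\min\{\|p\|_K:p\in\Pi_T,\ p(0)=1\}.$$

*(b) Let $\eta_t=\frac1L\sin\frac{(2t+1)\pi}{2T}$ for $0\le t<T$. For every affine field satisfying (1),*
$$\|z_T-z^*\|\le6\,e^{-T/(8\kappa)}\|z_0-z^*\|.$$

**Remark 1.** The algebra behind this theorem is classical. At $\beta=-1$, recurrence (3) is Routh's recurrence, which also describes ladder networks. Part (a) corresponds to ladder synthesis, and the sines in (b) are the element values of a Butterworth filter (see Weinberg, 1962). Our observation is that they can serve as step sizes for negative momentum. Appendix A gives direct proofs.

## 4 Suboptimality under Arbitrary Schedules

Throughout this section and Appendix B, $\kappa$ exceeds a sufficiently large absolute constant. Unless $\beta$ is close to $-1$, one planar game defeats all schedules.

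**Lemma 1.** *Let $\lambda_*=\mu+i\sqrt{L^2-\mu^2}$, and let the $\eta_t$ be arbitrary real numbers. If $\beta\ge0$, then $|p_T(\lambda_*)|\ge(1-\kappa^{-2})^{T/2}$. If $3\kappa^{-1/2}\le\gamma<1$, then*
$$|p_T(\lambda_*)|\ge\frac\gamma3\exp\Big(-\frac{13\,T}{\gamma\kappa^2}\Big).$$

The remaining range of $\beta$ contains the schedules of Theorem 1. To study it, we rescale the problem and assume in Lemmas 2, 3, 5 and 6 that
$$L=2,\qquad0\le\gamma\le3\kappa^{-1/2},\qquad \|p_T\|_K\le1,\qquad \eta_t\ge0\ \text{ and }\ \gamma+\mu\eta_t\ge\xi:=\kappa^{-11}\ \ (t<T).\tag{5}$$
We measure how aggressive the schedule is by its growth at the point $-1$, which lies outside $K$:
$$w_t=p_t(-1)\ge1,\qquad W_t=\max\{w_t,w_{t-1}\},\qquad N=\log w_T.$$
Progress on $K$ requires $N$ to be large.

**Lemma 2.** *We have $\log\|p_T\|_K\ge-CN/\kappa$. Moreover, $\log|p_T(\lambda)|\le CN/\kappa$ whenever $-104\mu\le\Re\lambda\le0$ and $|\Im\lambda|\le1/\sqrt3$.*

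On suitable time windows, the growth at $-1$ reappears at the admissible eigenvalue $b\in K$, in the form of an oscillation.

**Lemma 3.** *The times $0,\dots,T-1$ can be split into $M$ intervals, called windows, such that the first is $\{0\}$, each has at most $\kappa/2$ elements, and*
$$M\log\kappa\le CT\kappa^{-1/2}+\kappa^{-1/20}(N+\kappa).$$
*For each window $[s,\tau]$ there is a solution $v_{s-1},\dots,v_\tau$ of $v_{t+1}=(\gamma-\eta_tb)v_t+bv_{t-1}$ that alternates in sign and satisfies*
$$|v_{s-1}|,|v_s|\le1,\qquad |v_t|\ge\frac{w_t}{\kappa W_s}\quad(s\le t\le\tau).$$

On a quadratic game, a well-tuned schedule can avoid exciting these oscillations. We will build a nonlinear field that excites them window after window. The next lemma lets us design that field without requiring it to come from a game.

**Lemma 4.** *Let $L=2$. Let $D$ be a diagonal matrix with entries in $[4\mu,1]$, and let $\Phi$ be $3\mu$-Lipschitz with $\Phi(0)=0$. If $(u_t)$ is the trajectory of (2) for the field $u\mapsto Du-\Phi(u)$ and $\|u_0\|=1$, then $\mathcal E_T\ge\|u_T\|$.*

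The construction has two alternating parts. An oscillation is first converted into a *clock*, a group of coordinates whose value identifies the current iteration. The clock then starts the next oscillation in a fresh coordinate. The gains of the windows multiply, and the cost of the conversions is controlled.

**Lemma 5.** *If $\eta_0>0$, then*
$$\log\mathcal E_T\ge N-C\Big(M\log\kappa+T\kappa^{-1/2}+N/\kappa+\log^+(1/\eta_0)\Big).$$

We can now state the main result.

**Theorem 2 (Suboptimality under every schedule).** *There is an absolute constant $C$ such that the following hold for all $\kappa\ge C$.*

*(a) For every $\beta\ge-1$ and every schedule of nonnegative step sizes,*
$$\rho(\beta,\eta)\ge1-C\kappa^{-3/2}.$$

*(b) Let $T\ge1$, $\beta\ge-1$ and $\eta_0,\dots,\eta_{T-1}\ge0$. If $1+\beta+\eta_tL\ge\kappa^{-10}$ for all $t<T$, then*
$$\mathcal E_T\ge\frac{\min\{1,\eta_0L\}}{\kappa}\exp\big(-CT\kappa^{-3/2}\big).$$

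*(c) Take $\gamma=2/\sqrt{3\kappa}$, $\beta=\gamma-1$ and $\eta_t\equiv2\gamma(1-\gamma)/L$. For every field satisfying (1) and every $z_0$,*
$$\|z_t-z^*\|\le C\kappa^{7/4}\Big(1-\tfrac4{3\sqrt3}\kappa^{-3/2}+C\kappa^{-2}\Big)^t\|z_0-z^*\|.$$
*Conversely, every $\beta\ge-1$ and constant $\eta\ge0$ satisfy $\rho(\beta,\eta)\ge1-\frac4{3\sqrt3}\kappa^{-3/2}-C\kappa^{-5/2}$.*

*In particular, the best rate over all $\beta\ge-1$ and all nonnegative schedules is $1-\Theta(\kappa^{-3/2})$.*

*Proof sketch.* Lemma 1 handles $\gamma\ge3\kappa^{-1/2}$. For smaller $\gamma$ there are two possibilities. If $N$ is much larger than $T\kappa^{-1/2}+\kappa+\log^+(1/\eta_0)$, Lemmas 3 and 5 give a game on which the error increases. Otherwise, Lemma 2 gives a quadratic game on which progress is slow. This proves (b), and it proves (a) unless $\gamma<\kappa^{-10}$. That case follows from a determinant identity. Part (c) uses a Lyapunov function. Appendix B contains the full proof. ∎

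**Remark 2.** The hypothesis of (b) is automatic when $\beta\ge-1+\kappa^{-10}$. It also holds for any $\beta\ge-1$ when all steps are at least $\kappa^{-10}/L$. Such steps need $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ iterations to guarantee a relative error $\varepsilon\le\kappa^{-12}$, even if they are tuned to the horizon. Part (c) matches this bound.

**Remark 3.** Nonlinear games are indispensable in (b). Run the sine schedule for $T=\lceil\kappa^{5/4}\rceil$ iterations. Its relative error is at most $6\exp(-\kappa^{1/4}/8)$ on every quadratic game, yet $\mathcal E_T\ge\kappa^{-3}$.

## 5 Related Works

The closest work is that of Zhang and Wang (2021), who study constant parameters through the spectral set $K$ of Azizian et al. (2020). Their estimates place the leading constant of the local rate between $1/\sqrt2$ and $2$. Zhang et al. (2021) obtain the global order $\kappa^{3/2}$ from semidefinite programs based on integral quadratic constraints (Lessard et al., 2016). Our Lyapunov function is a closed-form certificate of that type. It applies strong monotonicity to iterates two steps apart.

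Faster rates are known for methods that treat the two players differently. Shugart et al. (2026) use alternation. Shugart and Altschuler (2025a) use player-dependent step sizes that are sometimes negative. Theorem 2 shows that a common nonnegative schedule cannot replace alternation. Shugart and Altschuler (2025b) use potential theory to bound the best polynomial method on $K$, and Lemma 2 is a standard argument from the same theory.

In minimization, the heavy-ball method with constant parameters accelerates on quadratics but not in general (Lessard et al., 2016; Goujaud et al., 2023). Lower bounds for arbitrary schedules have recently been proved for gradient descent (Ma and Chen, 2026; Jung et al., 2026; Jeong and Hong, 2026) and for heavy ball on convex functions (Ma and Zhang, 2026). Our construction shares with this line of work the idea of a hard instance whose parts become active at times chosen from the schedule. Here those parts exploit the period-two instability of negative momentum.

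## 6 Discussion

The $\kappa^{3/2}$ barrier for simultaneous negative momentum persists under every nonnegative schedule. Once the step size varies, however, a spectral analysis can be misleading: the same method is optimal on quadratic games and suboptimal on general ones.

Several questions remain. We identify the leading constant only for constant step sizes, so a schedule might still gain a constant factor. For $1+\beta<3\kappa^{-1/2}$, our lower bound does not cover negative, random or adaptive step sizes. Finally, the hard game depends on the schedule and the horizon, and its dimension grows with $T$. We do not know whether a fixed dimension suffices.

## References

- J. M. Altschuler and P. A. Parrilo (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
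- M. Crouzeix and C. Palencia (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*
- G. Gidel et al. (2019). Negative momentum for improved game dynamics. *AISTATS*.
- B. Goujaud, A. Taylor and A. Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Y. Jeong and Y. Hong (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- M. Jung, H. Cho and C. Yun (2026). Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
- L. Lessard, B. Recht and A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*
- J. Ma and Y. Chen (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
- J. Ma and J. Zhang (2026). A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
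- A. Mokhtari, A. Ozdaglar and S. Pattathil (2020). A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach. *AISTATS*.
- H. Shugart and J. M. Altschuler (2025a). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
- H. Shugart and J. M. Altschuler (2025b). Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.
- H. Shugart, S. Wang and J. M. Altschuler (2026). Negative momentum for convex-concave optimization. arXiv:2604.17145.
- A. B. Taylor, J. M. Hendrickx and F. Glineur (2017). Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*
- L. Weinberg (1962). *Network Analysis and Synthesis*. McGraw-Hill.
- D. Young (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*
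- G. Zhang, X. Bao, L. Lessard and R. Grosse (2021). A unified analysis of first-order methods for smooth games via integral quadratic constraints. *JMLR*.
- G. Zhang and Y. Wang (2021). On the suboptimality of negative momentum for minimax optimization. *AISTATS*. arXiv:2008.07459.

## A Proofs for Section 3

### A.1 Proof of Theorem 1(a)

For $\beta=-1$, recurrence (3) reads $p_{t+1}=p_{t-1}-\eta_t\lambda p_t$. By induction, each pair $(p,q)=(p_t,p_{t-1})$ satisfies
$$p(\lambda)q(-\lambda)+p(-\lambda)q(\lambda)=2.\tag{6}$$

Let $p$ be as in the statement. The left side of (6) is a linear map from $q\in\Pi_{T-1}$ to the even polynomials in $\Pi_{2T-2}$. Both spaces have dimension $T$, and the map is injective because $p(\lambda)$ and $p(-\lambda)$ are coprime. So (6) has a unique solution $q\in\Pi_{T-1}$, and $q(0)=1$. We show by induction on $T$ that $(p,q)=(p_T,p_{T-1})$ for a positive schedule.

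The function $q/p$ is analytic on $\Re\lambda\le0$ and vanishes at infinity. By (6), its real part on the imaginary axis is $|p|^{-2}$. Its real part is therefore positive on the closed left half-plane, so $q$ has no zeros there.

At infinity, $q/p\sim c\lambda^{-k}$ for some real $c\neq0$ and $k\ge1$. Positivity on a half-plane forces $k=1$ and $c<0$. Put $\eta_{T-1}=-1/c$ and $r=p+\eta_{T-1}\lambda q$. Then $r\in\Pi_{T-1}$, and $(q,r)$ satisfies (6). If $T=1$, then $q=r=1$ and we are done. If $T\ge2$, the coefficient of $\lambda^{2T-2}$ in (6) shows that $r\in\Pi_{T-2}$, so the induction hypothesis applies to $(q,r)$.

For the consequence, take any $p\in\Pi_T$ with $p(0)=1$. Replacing each zero $\zeta$ in the left half-plane by $-\bar\zeta$ does not increase $|1-\lambda/\zeta|$ for $\lambda\in K$. We then move the imaginary zeros slightly to the right, and add very large positive zeros until the degree is $T$. These last changes affect $\|p\|_K$ arbitrarily little. ∎

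### A.2 Proof of Theorem 1(b)

Rescale so that $L=1/2$, and put $\theta=\pi/(2T)$. Then $\eta_t=2\sin((2t+1)\theta)$. For $0\le k<T$, the coefficient of $(-\lambda)^k$ in $p_t$ is
$$c_{t,k}=\frac{\prod_{j=t-k+1}^{t+k}\sin j\theta}{\prod_{j=1}^k\sin j\theta\cos j\theta}.$$
Indeed, this is correct for $k=0$ and for $t\in\{-1,0\}$. The recurrence $c_{t+1,k}-c_{t-1,k}=\eta_tc_{t,k-1}$ follows from
$$\sin((t+k+1)\theta)\sin((t+k)\theta)-\sin((t-k+1)\theta)\sin((t-k)\theta)=\sin((2t+1)\theta)\sin(2k\theta).$$

Since $\sin((T+k)\theta)=\sin((T-k)\theta)$, we have $c_{T,k}=c_{T-1,k}$. Also $\prod_{t<T}\eta_t=2$, as one sees by factoring $1+\zeta^T$ and setting $\zeta=1$. Thus $B=(p_T+p_{T-1})/2$ satisfies $p_T=B+(-\lambda)^T$, and (6) becomes
$$B(\lambda)B(-\lambda)=1+(-\lambda^2)^T.$$

Because $\Re r_T>0$ on the closed left half-plane, $B$ has no zeros there. Its zeros are therefore $\zeta_t=-ie^{i(2t+1)\theta}$ for $0\le t<T$, and $\sum_t\Re\zeta_t=1/\sin\theta\ge2T/\pi$. For $\lambda\in K$ we obtain
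$$\Big|\frac{B(\lambda)}{B(-\lambda)}\Big|^2=\prod_t\Big(1-\frac{4\,\Re\lambda\,\Re\zeta_t}{|\lambda+\bar\zeta_t|^2}\Big)\le\exp\Big(-\frac{16T}{9\pi\kappa}\Big)\le e^{-T/(2\kappa)}.$$
Since $|B(\lambda)B(-\lambda)|\le2$, it follows that
$$\|p_T\|_K\le\sqrt2\,e^{-T/(8\kappa)}+2^{-T}\le(1+\sqrt2)e^{-T/(8\kappa)}.$$

Crouzeix and Palencia (2017) proved that, for every matrix $A$ and polynomial $p$, the norm $\|p(A)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on the numerical range of $A$. By (1), that range lies in $K$. Finally, $(1+\sqrt2)^2<6$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

**Part (b).** Lemma 1 gives the claim when $\gamma\ge3\kappa^{-1/2}$. Otherwise rescale to $L=2$. We may assume $\eta_0>0$ and $\mathcal E_T\le1$, since the claim is otherwise trivial. Then (5) holds, and Lemmas 3 and 5 give
$$0\ge N-C\kappa^{-1/20}(N+\kappa)-CT\kappa^{-1/2}-C\log^+(1/\eta_0).$$
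For large $\kappa$, this implies $N\le C\big(T\kappa^{-1/2}+\kappa+\log^+(1/\eta_0)\big)$. By Lemma 2,
$$\log\mathcal E_T\ge-CT\kappa^{-3/2}-C-\frac C\kappa\log^+(1/\eta_0),$$
which implies (b) for large $\kappa$.

**Part (a).** The zero schedule is trivial, and leading zero steps do not move the iterate. So assume $\eta_0>0$. If $\gamma\ge\kappa^{-10}$, apply (b) for every $T$.

Now let $\gamma<\kappa^{-10}$ and $L=2$, and suppose that $\rho(\beta,\eta)<1$. The coefficients of $p_{t+2}(-\lambda)$ dominate those of $bp_t(-\lambda)$, so $p_t$ is nonconstant for odd $t$. Choose $\lambda\in[4\mu,1]$ with $p_t(\lambda)\ne1$ for all odd $t$, and write $p_t=p_t(\lambda)$. Since $p_t\to0$, the distance $d$ from $1$ to $\{0\}\cup\{p_t:t\text{ odd}\}$ lies in $(0,1]$.

Put $\phi(u)=(d-|u-1|)_+$. Run (2) from $(1,0)$ on the field $(u,u')\mapsto(\lambda u,\lambda u'-\mu\phi(u))$, and call the trajectory $(p_t,q_t)$. The determinant $\Lambda_t=p_tq_{t+1}-p_{t+1}q_t$ satisfies
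$$\Lambda_t=-b\Lambda_{t-1}+\mu\eta_t\,p_t\,\phi(p_t),\qquad\Lambda_{-1}=0.$$
The last term vanishes for odd $t$ and is nonnegative for even $t$. Hence $|\Lambda_t|\ge\mu\eta_0d\,b^t$. By Lemma 4, $\mathcal E_t\mathcal E_{t+1}\ge|\Lambda_t|$. Therefore $\rho(\beta,\eta)\ge\sqrt b\ge1-\kappa^{-10}$.

**Part (c), upper bound.** Here $\eta L=2b\gamma$ and $3\gamma^2=4/\kappa$. For $t\ge0$, put
$$d_t=z_{t+1}-z_t,\qquad s_t=z_{t+1}-z_{t-1},\qquad g_t=\eta\big(F(z_{t+1})-F(z_t)\big).$$
The update gives $s_{t+1}=bs_t+2\gamma d_t-g_t$. Define
$$V_t=\frac{1+b}\gamma\|s_{t+1}\|^2-\Big\langle4d_t-\frac{2b}\gamma g_t,\ s_{t+1}\Big\rangle+2\gamma(1+b)\|d_t\|^2.$$
Substitute the formula for $s_{t+1}$ into $V_t$, and $d_{t-1}=s_t-d_t$ into $V_{t-1}$. For $t\ge1$, expansion gives the identity
$$V_{t-1}-V_t=\frac{2b}\gamma\langle g_t+g_{t-1},s_t\rangle-\gamma^2\|s_t\|^2+4\gamma^2\|d_t\|^2-\|g_t\|^2.$$
By (1), $\langle g_t+g_{t-1},s_t\rangle\ge\eta\mu\|s_t\|^2$ and $\|g_t\|\le2b\gamma\|d_t\|$. Thus
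$$V_{t-1}-V_t\ge(3b^2-1)\gamma^2\|s_t\|^2+4\gamma^3\|d_t\|^2.$$
Using $\|s_{t+1}\|\le\|s_t\|+4\gamma\|d_t\|$, we also have
$$V_t\le\frac2\gamma\|s_t\|^2+24\|s_t\|\|d_t\|+68\gamma\|d_t\|^2\le\Big(\frac2\gamma+48\Big)\|s_t\|^2+4\|d_t\|^2.$$
The last two displays give $V_{t-1}-V_t\ge\gamma^3(1-27\gamma)V_t$. So $V_t\le\varrho^{2t}V_0$, where
$$\varrho=\big(1+\gamma^3(1-27\gamma)\big)^{-1/2}=1-\tfrac4{3\sqrt3}\kappa^{-3/2}+O(\kappa^{-2}).$$

Next, $\langle g_t,d_t\rangle\ge0$ implies $\|4d_t-\frac{2b}\gamma g_t\|^2\le16(1+b^4)\|d_t\|^2$. Minimizing over $s_{t+1}$ in the definition of $V_t$ gives
$$V_t\ge\Big(2\gamma(1+b)-\frac{4\gamma(1+b^4)}{1+b}\Big)\|d_t\|^2=\gamma^2\Big(4b^2-\frac{2\gamma}{1+b}\Big)\|d_t\|^2\ge\gamma^2\|d_t\|^2.$$
Since $s_0=d_0$ and $\|d_0\|\le2\gamma\|z_0-z^*\|$, we have $V_0\le C\gamma\|z_0-z^*\|^2$. Hence $\|d_t\|\le C\gamma^{-1/2}\varrho^t\|z_0-z^*\|$. Finally, with $d_{-1}=0$,
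$$\eta\mu\|z_t-z^*\|\le\|\eta F(z_t)\|=\|d_t+bd_{t-1}\|.$$
As $\eta\mu\ge\gamma^3$, the claimed bound follows.

**Part (c), lower bound.** We may assume $\rho:=\rho(\beta,\eta)\le1-\frac12\kappa^{-3/2}$. Then $\eta>0$, and Lemma 1 forces $\gamma\le26\kappa^{-1/2}$.

For $\lambda\in K$, the characteristic polynomial of (3) is $\chi(\zeta)=\zeta^2-(\gamma-\eta\lambda)\zeta-b$. Since $p_{-1}=p_0$ and $\chi(1)\ne0$, both roots contribute to $p_t(\lambda)$. Both therefore have modulus at most $\rho$. At $\lambda=L$ this requires $\chi(-1)>0$, that is, $\eta L<2\gamma$.

At $\lambda=\lambda_*$, put $x=\gamma/(2\sqrt b)$ and $y=\eta\lambda_*/(2\sqrt b)$. Then $|y|\le2x=O(\kappa^{-1/2})$ and $\Re y=|y|/\kappa$. One root is $\zeta=\exp(\operatorname{arsinh}(x-y)-\operatorname{arsinh}x)$. The expansion $\operatorname{arsinh}u=u-u^3/6+O(|u|^5)$ gives
$$\log|\zeta|=-\frac{|y|}\kappa+\frac{x|y|^2}2+O(\kappa^{-5/2})\ge-\frac{|y|}\kappa+\frac{|y|^3}4-C\kappa^{-5/2}\ge-\frac4{3\sqrt3}\kappa^{-3/2}-C\kappa^{-5/2}.$$
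Since $\rho\ge|\zeta|\ge1+\log|\zeta|$, the proof is complete. ∎

### B.2 Proof of Lemma 1

Let $m=(\kappa^2-1)^{-1/2}$, so that $\Re\lambda_*-m\Im\lambda_*=0$. Write $r_t(\lambda_*)=ae^{-i\phi}$ with $a>0$, and put
$$P_t=\Re r_t-m\Im r_t=a(\cos\phi+m\sin\phi).$$
The step size drops out of (4):
$$P_{t+1}=\gamma+b\,\frac{\cos\phi-m\sin\phi}a=\gamma+b\,\frac{\cos^2\phi-m^2\sin^2\phi}{P_t},\qquad P_0=1.\tag{7}$$
The bounds below show inductively that $P_t>0$, so the ratios are well defined.

If $b\le0$, then (7) gives $P_t\ge1$ for all $t$. Hence $a\ge(1+m^2)^{-1/2}=(1-\kappa^{-2})^{1/2}$, which proves the first claim.

Now let $3\kappa^{-1/2}\le\gamma<1$. Then $\gamma^2\ge4m$, and (7) gives $\gamma/2\le P_t\le3/\gamma$ by induction. We claim that
$$a^{1+b}P_{t+1}/P_t\ge\exp(-12m^2/\gamma).\tag{8}$$

Suppose first that $a\ge2P_t$. Then $\gamma(a-P_t)\ge\gamma^2/2\ge2m$, so
$$a^2P_{t+1}\ge\gamma a^2+bP_t-2ma\ge(\gamma a+b)P_t\ge a^\gamma P_t,$$
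which gives (8).

Suppose instead that $a<2P_t$. Then $\cos\phi>\frac12-m$, so $u=\tan\phi$ satisfies $|u|\le2$. The weighted AM–GM inequality in (7) gives $P_{t+1}\ge((1-mu)\cos\phi/a)^b$. The logarithm of the left side of (8) is therefore at least
$$\frac\gamma2\log(1+u^2)+b\log(1-mu)-\log(1+mu)\ge\frac{\gamma u^2}5-3m|u|\ge-\frac{12m^2}\gamma.$$

Multiply (8) over $t=1,\dots,T$, and use $P_1=1$ and $P_{T+1}\le3/\gamma$. This gives $|p_T(\lambda_*)|^{1+b}\ge\frac\gamma3\exp(-12m^2T/\gamma)$. The right side is less than $1$, so it also bounds $|p_T(\lambda_*)|$ from below. Finally, $12m^2\le13/\kappa^2$. ∎

### B.3 Proof of Lemma 2

Let $\Omega=\{|\lambda|<1,\ \Re\lambda<\mu\}$ and $E=\log\|p_T\|_K\le0$. On the straight part of $\partial\Omega$ we have $\log|p_T|\le E$. On the circular part we have $\log|p_T|\le N$, because $p_T(-\lambda)$ has nonnegative coefficients.

Fix a real $y$ with $|y|\le1/\sqrt3$. Put $\zeta=\mu+iy-\lambda$, and consider the harmonic function $H(\lambda)=9\Re(4\zeta-\zeta^2)$. On $\overline\Omega$ we have $0\le\Re\zeta\le2$, so $H\ge9|\zeta|^2$. On the circular part $|\zeta|\ge1/3$, so $H\ge1$ there. The maximum principle gives
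$$\log|p_T|\le(1-H)E+HN\qquad\text{on }\Omega.$$
At $\lambda=-x+iy$ with $0\le x\le104\mu$, we have $0\le H\le36(\mu+x)\le C/\kappa\le1/2$. This proves the second claim. Taking $x=y=0$ and using $p_T(0)=1$ proves the first. ∎

### B.4 Proof of Lemma 3

Put $\delta_t=\gamma|w_t-w_{t-1}|/w_{t+1}$. We first prove
$$\sum_{t<T}\delta_t\le C\kappa^{-1/6}\big(T\kappa^{-1/2}+N+\kappa\log\kappa\big).\tag{9}$$
This is trivial for $\gamma=0$, so assume $\gamma>0$ in Steps 1 and 2.

**Step 1: growth on the imaginary axis.** For imaginary $\lambda$, let $X_t=\Re r_t$. By (4), $X_{t+1}=\gamma+bX_t/|r_t|^2$. Writing $r=r_t$ and $Y=|r|^2/X_t$, define
$$\Delta_t=\log\frac{|r|^{1+b}X_{t+1}}{X_t}=\log\frac{b+\gamma Y}{|r|^\gamma}.$$
Telescoping and $X_T\le|r_T|$ give
$$\sum_{t<T}\Delta_t\le(1+b)\log|p_T|-b\log|r_T|.\tag{10}$$

Let $Z=(Y-|r|)+(\sqrt{|r|}-1)^2$. Since $Y-|r|\ge|r|-X_t\ge0$, we have
$$|r-1|^2=(|r|-1)^2+2(|r|-X_t)\le2(1+|r|)Z,\qquad Y\le Z+1+2\sqrt Z\le2Z+2.$$
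Bernoulli's inequality gives $|r|^\gamma\le1+2\gamma(\sqrt{|r|}-1)=b+\gamma Y-\gamma Z$. Hence
$$\Delta_t\ge\frac{\gamma Z}{b+\gamma Y}\ge\tfrac14\min\{1,\gamma Z\}.$$

For $a\in[1,1/\gamma]$, put $\psi=(r_t-1)/(r_t+a)$. Then $|\psi|\le1$ on the closed left half-plane. On the axis, $|r+a|^2\ge|r|^2+a^2\ge a(1+|r|)/2$, so $a|\psi|^2\le4Z$. Therefore
$$\gamma a|\psi|^2\le\min\{1,4\gamma Z\}\le16\Delta_t.\tag{11}$$

**Step 2: transfer to the point $-1$.** In the left half-plane, the segment $i[-1/\sqrt3,1/\sqrt3]$ has harmonic measure $1/3$ seen from $-1$. Let $\sigma$ be that measure restricted to the segment and normalized to mass one. By subharmonicity, every rational function $\psi$ bounded by $1$ on the half-plane satisfies
$$\int\log|\psi|\,d\sigma\ge3\log|\psi(-1)|.\tag{12}$$
Apply (12) to $r_T/(1+r_T)$, noting that $r_T(-1)\ge\gamma+\eta_{T-1}\ge\xi$. This gives $\int\log|r_T|\,d\sigma\ge-C\log\kappa$. By (10) and Lemma 2,
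$$\sum_{t<T}\int\Delta_t\,d\sigma\le C(N/\kappa+\log\kappa).\tag{13}$$

Now fix $t$ and let $r=r_t(-1)>0$. Let $a$ be the point of $[1,1/\gamma]$ closest to $r$, and put $\theta=|r-1|/(r+a)$. By (11), (12) and Jensen's inequality,
$$\gamma a\theta^6\le16\int\Delta_t\,d\sigma.$$
Also $r+a\le a(2+\gamma r)\le4a(b+\gamma r)$, so
$$\delta_t\le\frac{\gamma|r-1|}{b+\gamma r}\le4\gamma a\theta.$$

If $\theta\ge\kappa^{-1/6}$, then $\delta_t\le64\kappa^{5/6}\int\Delta_t\,d\sigma$. If $\theta<\kappa^{-1/6}$, then $a<2$, because $a\ge2$ implies $r\ge a$ and $\theta\ge1/4$. In that case $\delta_t\le8\gamma\kappa^{-1/6}$. Summing over $t$, and using $\Delta_t\ge0$ and (13), proves (9).

**Step 3: the windows.** After $\{0\}$, choose each window $[s,\tau]\subseteq[1,T-1]$ as long as possible subject to
$$\tau-s\le\tfrac1{300}\sqrt\kappa\log\kappa,\qquad\sum_{s\le t<\tau}\delta_t\le\kappa^{-1/10}.$$
Apart from the first and the last, every window has more than $\frac1{300}\sqrt\kappa\log\kappa$ elements or satisfies $\sum_{s\le t\le\tau}\delta_t>\kappa^{-1/10}$. Thus
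$$M\le2+\frac{300\,T}{\sqrt\kappa\log\kappa}+\kappa^{1/10}\sum_{t<T}\delta_t.$$
Since $\frac16-\frac1{10}>\frac1{20}$, inequality (9) gives the stated bound on $M$.

**Step 4: the oscillation.** On a window $[s,\tau]$, write $v_t=(-b)^{t-s+1}x_tw_t/W_s$ with $x_{s-1}=x_s=1$. Using $w_{t+1}=(\gamma+\eta_t)w_t+bw_{t-1}$, the recurrence for $v$ becomes
$$x_{t+1}=(1-\alpha_t)x_t+\alpha_tx_{t-1}-\frac{(1-b^2)(w_t-w_{t-1})}{bw_{t+1}}\,x_t,\qquad\alpha_t=\frac{w_{t-1}}{bw_{t+1}}\in(0,b^{-2}].$$
The last coefficient has modulus at most $3\delta_t$, and $|1-\alpha_t|+\alpha_t\le2b^{-2}-1\le e^{5\gamma}$.

Let $m_t=\max\{|x_t-1|,|x_{t-1}-1|\}$, so that $m_s=0$. As long as $m_t\le1/2$, we have $m_{t+1}\le e^{5\gamma}m_t+5\delta_t$. Since $e^{5\gamma(\tau-s)}\le\kappa^{1/20}$, induction gives $m_t\le5\kappa^{-1/20}\le1/2$ throughout the window. So $v$ alternates in sign, and
$$|v_t|\ge\tfrac12b^{\tau-s+1}\frac{w_t}{W_s}\ge\frac{w_t}{\kappa W_s}.\qquad∎$$

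### B.5 Proof of Lemma 4

We use the interpolation theorem of Taylor et al. (2017, Section 3.4). Finitely many points $z_i$, gradients $g_i$ and values $f_i$ are interpolated by a function with $\ell$-Lipschitz gradient if and only if, for all $i,j$,
$$f_i-f_j\ge\tfrac12\langle g_i+g_j,z_i-z_j\rangle+\tfrac1{4\ell}\|g_i-g_j\|^2-\tfrac\ell4\|z_i-z_j\|^2.$$

For each $u\in\{0,u_0,\dots,u_T\}$, prescribe the value $0$ and the gradient $(-\Phi(u),\Phi(u))$ at the point $(u,u)$. The inner products vanish, so the conditions hold with $\ell=3\mu$. Let $f_0$ be an interpolant, and set
$$f(x,y)=\tfrac12x^\top Dx-\tfrac12y^\top Dy+f_0(x,y).$$
This function is $\mu$-strongly-convex strongly-concave, its gradient is Lipschitz with constant $1+3\mu\le2$, and its saddle point is $0$. At the prescribed points, $F(u,u)=(Du-\Phi(u),Du-\Phi(u))$. The trajectory from $(u_0,u_0)$ is therefore $(u_t,u_t)$ for $t\le T$. ∎

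### B.6 Proof of Lemma 5

**Step 1: responses.** For a real sequence $g$, define the polynomials $R_t(\lambda;g)$ by $R_{-1}=R_0=0$ and
$$R_{t+1}=(\gamma-\eta_t\lambda)R_t+bR_{t-1}+\mu\eta_tg_t.$$
Then $R_t=\sum_{j<t}G_{t,j}(\lambda)\,\mu\eta_jg_j$, where $t\mapsto G_{t,j}$ solves the recurrence in (3) with $G_{j,j}=0$ and $G_{j+1,j}=1$. The polynomials $G_{t,j}(-\lambda)$ have nonnegative coefficients. For $-1\le j<t\le T$,
$$G_{t,j}(0)=\frac{1-(-b)^{t-j}}{1+b},\qquad G_{t,j}(-\mu)\ge\xi.\tag{14}$$
The inequality holds for $t=j+1$ and $t=j+2$ by (5), and it propagates because $\gamma+b=1$.

Put $\nu=104\mu$ and $\omega_t=\max_{0\le j\le t}p_j(-\nu)$. We measure the cost of a time interval by
$$Q(s,\tau)=\kappa\,e^{(\tau-s)/\sqrt\kappa}\,\omega_\tau/\omega_s.$$
By positivity, $p_t(-\nu)\ge G_{t,j}(-\nu)p_{j+1}(-\nu)$ and $p_{j+1}(-\nu)\ge\nu\eta_jp_j(-\nu)$. The first inequality and (14) give $p_t(-\nu)\ge\xi\omega_t$. So, for $s\le j<t\le\tau$, both $G_{t,j}(-\nu)$ and $\nu\eta_j$ are at most $\omega_\tau/(\xi\omega_s)$. In particular,
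$$\max_{|\lambda|\le\nu}|G_{t,j}(\lambda)|,\quad\eta_j,\quad\tau-s,\quad b^{-(\tau-s)}\qquad\text{are all at most }Q(s,\tau)^C.\tag{15}$$
Lemma 2 also gives
$$\log\omega_T\le CN/\kappa+11\log\kappa.\tag{16}$$

**Step 2: cascades.** A *cascade* is a trajectory on $[0,T]$ built from successive blocks of coordinates. The first block is the scalar $p_t(4\mu)$. Each further block is driven by a sequence $g_t$, which is a $1$-Lipschitz function, vanishing at the origin, of the preceding one or two blocks at time $t$. There are two kinds of further blocks:

- an *amplifier* is the scalar $R_t(b;g)$;
- a *register* is the vector in $\mathbb R^T$ of coefficients of the polynomial $\zeta\mapsto R_t(4\mu-\mu\zeta;g)$.

Appending a block does not affect the earlier ones.

An amplifier $u$ follows (2) with field $bu-\mu g$. A register $u$ follows (2) with field $4\mu u-\mu\mathsf Su-\mu g\mathsf e_0$, where $\mathsf S$ shifts the coefficients up by one degree and $\mathsf e_0$ is the first basis vector. Each block feeds at most two others. So the whole field has the form in Lemma 4, with $\Phi$ Lipschitz with constant $(1+\sqrt2)\mu\le3\mu$. Consequently, **the norm of any cascade at time $T$ is a lower bound on $\mathcal E_T$**.

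Registers give access to the responses at $\lambda=0$ and $\lambda=-\mu$, although these points lie outside $K$. Suppose that $P(\zeta)=\sum_ic_i\zeta^i$ is bounded by $H$ on $|\zeta|\le100$. Then $|c_i|\le\min\{\|c\|,100^{-i}H\}\le10^{-i}\sqrt{H\|c\|}$. Together with Parseval's identity, this gives
$$\frac1{4H}\max_{|\zeta|\le5}|P(\zeta)|^2\le\|c\|\le\max_{|\zeta|=1}|P(\zeta)|.\tag{17}$$
Under $\lambda=4\mu-\mu\zeta$, the points $\zeta=4,5$ correspond to $\lambda=0,-\mu$, and $|\zeta|\le100$ implies $|\lambda|\le\nu$.

**Step 3: clocks.** Let $0\le s\le j<T$. We say that a cascade *fires at $(s,j)$ with amplitude $A>0$* if some $1$-Lipschitz function of its last block, vanishing at the origin, produces a sequence $g$ such that:

- $0\le g_t\le A$ for all $t$, and $g_j=A$;
- $g_t=0$ for all $t<s$, and for all $t<j$ with $j-t$ odd.

After time $j$, nothing is required beyond the bounds $0\le g_t\le A$. The first block alone fires at $(0,0)$ with amplitude $1$, through the projection onto $[0,1]$.

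**Lemma 6.** *Suppose that a cascade fires at $(s,j)$ with amplitude $A$, and that $\eta_j>0$. Let $j<\tau\le T$ and $Q=\max\{Q(s,\tau),1/\eta_j\}$. One can append two registers whose joint state $c_t$ satisfies $c_0=0$ and*
$$\|c_t-c_{t'}\|\ge AQ^{-C}\qquad\text{for all }t\in(j,\tau]\text{ and }t'\in[0,\tau]\setminus\{t\}.$$

*Proof.* The construction scales with $A$, so we describe it for $A=1$. All times below lie in $[0,\tau]$.

The first register, $q$, is driven by $g$ and records that the firing has occurred. Let $S_t=\sum_{i<t}\mu\eta_ig_i$, which is nondecreasing. By (14), $R_t(-\mu;g)\ge\xi S_t$. By (15), $|R_t(\lambda;g)|\le Q^CS_t$ for $|\lambda|\le\nu$, and $S_t\le Q^C$. So (17) provides a number $B=Q^C\ge2$ with
$$S_t^2/B\le\|q_t\|\le BS_t,\qquad S_{j+1}\ge\mu\eta_j\ge1/B.$$
In particular, $\|q_t\|\ge B^{-3}$ for $t>j$.

Put $\theta=B^{-11}$, and drive the second register by
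$$h_t=\min\{g_t,(\theta-\|q_t\|)_+\}.$$
This is a $1$-Lipschitz function of the two preceding blocks that vanishes at the origin. We have $h_t=0$ for $t>j$. Thus $h$ is supported on times in $[s,j]$ of a single parity.

Let $t_0\le j$ be the first time with $S_{t_0+1}>\theta/(2B)$. For $t\le t_0$ we have $\|q_t\|\le\theta/2$, and hence $h_t\ge\theta g_t/2$. Therefore
$$\Sigma:=\sum_{i\le j}\mu\eta_ih_i\ge\frac{\theta^2}{4B}\ge Q^{-C}.$$

Let $t_1\le j$ be the last time with $h_{t_1}>0$. Then $\|q_{t_1}\|<\theta$, so $S_{t_1}\le B^{-5}$. It follows that $\|q_{t'}\|\le B^{-4}\le B^{-3}/2$ for all $t'\le t_1$. The first register thus separates these times from every $t>j$.

It remains to separate two times $t_1<t'<t$. By (15) and (17), it suffices to show that
$$|R_t(\lambda;h)-R_{t'}(\lambda;h)|\ge Q^{-C}\qquad\text{for }\lambda=0\text{ or for }\lambda=-\mu.$$
Because $h$ is nonnegative and supported on one parity, (14) gives
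$$|R_t(0;h)-R_{t'}(0;h)|=\frac{1-(-b)^{t-t'}}{1+b}\sum_{i\le t_1}b^{t'-i}\mu\eta_ih_i\ge\frac{1-(-b)^{t-t'}}{1+b}\,b^{\tau-s}\,\Sigma.$$
The fraction is at least $1/2$ when $t-t'$ is odd, and at least $\gamma$ when it is even. This settles every case except $t-t'$ even and $\gamma<\xi^2/2$.

In that case write $R_i=R_i(-\mu;h)$. For $i>t_1$ we have $R_i\ge\xi\Sigma$. By (5), $R_{i+1}\ge\xi R_i$, and hence
$$R_{i+2}\ge\xi R_{i+1}+bR_i\ge(1+\xi^2/2)R_i.$$
Thus $R_t-R_{t'}\ge\xi^3\Sigma/2$, as required. ∎

**Step 4: productive windows.** For a window $J=[s,\tau]$ from Lemma 3, put $\Gamma_J=W_{\tau+1}/W_s$ and $Q_J=Q(s,\tau+1)$. Then $\prod_J\Gamma_J=W_T\ge e^N$.

Call a time $t$ *active* if $\eta_t\ge1/\kappa$. We have $W_{t+1}\le W_t+\eta_tw_t$, and a window has at most $\kappa/2$ elements. The inactive times therefore contribute a factor of at most $(1+1/\kappa)^{\kappa/2}\le2$, so
$$W_{\tau+1}\le2\Big(W_s+\sum_{t\in J\text{ active}}\eta_tw_t\Big).$$
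Call $J$ *productive* if $|v_j|\ge4$ for some active $j\in J$. In that case choose the active $j$ with the largest $|v_j|$. Lemma 3 and (15) give
$$\Gamma_J\le Q_J^C\,|v_j|\ \ \text{if }J\text{ is productive},\qquad\Gamma_J\le Q_J^C\ \ \text{otherwise}.\tag{18}$$

The window $\{0\}$ is not productive, since $|v_0|\le1$. List the productive windows in order, with starting times $s_1,\dots,s_n$ and chosen times $j_1,\dots,j_n$. Set $s_0=j_0=0$, $j_{n+1}=T$ and
$$Q_k=\max\{Q(s_k,j_{k+1}),1/\eta_{j_k}\}\qquad(0\le k\le n).$$
For $k\ge1$ the time $j_k$ is active, so $Q_k=Q(s_k,j_{k+1})$.

**Step 5: from one window to the next.** We construct cascades that fire at $(s_k,j_k)$ with amplitudes $A_k$, starting from $A_0=1$.

Given the cascade for some $k<n$, write $(s,j)=(s_{k+1},j_{k+1})$, so that $j_k<s\le j$. Append a clock by Lemma 6 with $\tau=j$. Its separation is $d=A_kQ_k^{-C}$.

Let $v$ be the oscillation of the window starting at $s$, with its sign chosen so that $v_j<0$. Let $\bar v$ solve $\bar v_{t+1}=\gamma\bar v_t+b\bar v_{t-1}$ and agree with $v$ at times $s-1$ and $s$. Then $|\bar v_t|\le1$. Prescribe
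$$\phi(c_t)=0\quad(0\le t<s),\qquad\phi(c_t)=\tfrac d2\,\bar v_t\quad(s\le t\le j).$$
By Lemma 6, this defines a $1$-Lipschitz function on a finite set, with $\phi(0)=0$. Extend it to the whole space by McShane's formula $\phi(c)=\min_{t\le j}\{\phi(c_t)+\|c-c_t\|\}$.

Append the amplifier $u$ driven by $\phi(c_t)$, and put $A'=\mu d/(2b)$. Comparing recurrences gives
$$u_t=0\quad(t\le s),\qquad u_t=A'(\bar v_t-v_t)\quad(s\le t\le j).$$
If $s\le t<j$ and $j-t$ is odd, then $v_t>0$ and so $u_t\le A'$. At time $j$,
$$u_j-A'\ge A'(|v_j|-2)\ge A'|v_j|/2.$$
Projecting $u-A'$ onto $[0,A'|v_j|/2]$ therefore shows that the new cascade fires at $(s,j)$ with amplitude
$$A_{k+1}=A'|v_j|/2\ge A_kQ_k^{-C}|v_j|.$$

**Step 6: the total cost.** Apply Lemma 6 to the last cascade, with $\tau=t=T$ and $t'=0$. By Step 2, $\mathcal E_T\ge A_nQ_n^{-C}$. Combining Step 5 with (18) gives
$$\log\mathcal E_T\ge N-C\sum_J\log Q_J-C\sum_{k=0}^n\log Q_k.$$

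The quantity $\log(Q(s,\tau)/\kappa)$ is nonnegative and additive over adjacent intervals. The intervals that define the $Q_J$ tile $[0,T]$. The intervals $[s_k,j_{k+1}]$ cover each point at most twice, because $j_{k+1}<s_{k+2}$. Also $n+1\le M$. The two sums are therefore at most
$$C\big(M\log\kappa+T\kappa^{-1/2}+\log\omega_T+\log^+(1/\eta_0)\big).$$
Inequality (16) completes the proof of Lemma 5. ∎
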